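\documentclass[11pt,a4paper,bibliography=totoc]{scrartcl}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\one}{\boldsymbol{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\newtheorem{corollary}[thm]{Corollary}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\renewcommand{\labelenumi}{\roman{enumi})}

\title{Failure of Prony's method and of the multivariate Ingham inequality above the univariate threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For Dirac measures on the circle, the Vandermonde matrix behind Prony's method has full rank as soon as the order $n$ of the moments and the separation distance $q$ of the nodes satisfy $nq>1$.
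On the $d$-dimensional torus, with both quantities taken in the max-norm, Kunis, M\"oller, Peter, and von der Ohe proved that $nq>3+2\log d$ suffices, while their lower bound is the univariate constant one.
We show that this constant is too small in every dimension $d\ge2$.
We give an explicit increasing sequence $L_d>2-2.1/\sqrt{d-1}$ with $L_2=(1+\sqrt2)/2$.
For every $L<L_d$ and all large $n$, we construct node sets with $nq>L$ for which the Ingham inequality on the cube fails, and subsets of these for which Prony's method returns spurious nodes.
The constant $L_2$ is optimal among subgroups of the two-dimensional torus.
For fixed $L<2$ and large $d$ and $n$, the rank can even be an exponentially small fraction of the number of nodes.
Whether the optimal constant is bounded in $d$ remains open.
\end{abstract}

\section{Introduction}

Prony's method recovers a sum of Dirac measures from its trigonometric moments by computing the common zeros of the polynomials in the kernel of a Toeplitz matrix, see \cite{KuPeRoOh16} for the multivariate version.
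Its success depends on the rank of a Vandermonde matrix, and full rank is usually deduced from a discrete form of Ingham's inequality \cite{In36}.
In one variable, the relevant quantity is the product of the order $n$ of the moments and the separation distance $q$ of the nodes, and the threshold is $nq=1$ for the rank as well as for the condition number \cite{Mo15}.

In $d$ variables, full rank holds for $nq>\sqrt d$ by \cite{KoLo05,PoTa13} and for $nq>3+2\log d$ by the work of Kunis, M\"oller, Peter, and von der Ohe \cite{KuMoPeOh18}, which was made quantitative in \cite{KuNaSt22}.
Much less is known in the opposite direction.
The lower bound in \cite[Rem.~2.6]{KuMoPeOh18} counts the points of an equispaced grid and yields the constant one in every dimension.
We are not aware of a better one, so it was conceivable that the whole dependence on $d$ comes from the method of proof.

In this paper we show that the dependence on the dimension is real.
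The optimal constant is at least $(1+\sqrt2)/2$ for $d=2$ and at least $2-2.1/\sqrt{d-1}$ for every $d\ge2$.
Thus the bivariate constant $\sqrt2$ can be lowered by less than $15$ percent, and in high dimensions the worst case asks for almost twofold oversampling in each coordinate.
Section~\ref{sec:ingham} builds the node sets from a product of plane rotations, proves that the planar example is optimal among subgroups, and treats frequencies in $\ell^p$-balls.
Section~\ref{sec:prony} turns the rank defect into spurious solutions of Prony's method.
Our lower bound stays below two, so we do not decide whether the logarithm in \cite{KuMoPeOh18} is necessary.

\section{Main results}

The examples rest on two observations.
Averaging an orthogonal matrix with the identity always produces a separated lattice, and a suitable sign pattern of this matrix keeps a large cube free of points of the dual lattice.
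Theorem~\ref{thm:main} and Corollary~\ref{cor:fraction} state the resulting lower bounds, Theorem~\ref{thm:plane} is a matching upper bound for planar subgroups, and Corollary~\ref{cor:prony} gives the consequences for Prony's method.

\subsection{Preliminaries}\label{sec:prelim}

We use the setting of \cite{KuMoPeOh18}.
Distinct nodes $t_1,\dots,t_M\in[0,1)^d$, $M\ge2$, have the separation distance
\begin{equation*}
 q:=\min_{r\in\Z^d,\;j\ne\ell}\|t_j-t_\ell+r\|_\infty .
\end{equation*}
We write $z_j:=(\e^{-2\pi\ii t_{j,1}},\dots,\e^{-2\pi\ii t_{j,d}})$.
Coefficients $\hat f_j\in\C$ define the moments $f(k):=\sum_{j=1}^M\hat f_jz_j^k$, $k\in\Z^d$.
With $I_n:=\{0,\dots,n\}^d$ and $D:=\diag(\hat f_j)$, the Vandermonde and the Toeplitz matrix are
\begin{equation*}
 A_n:=\big(z_j^k\big)_{j=1,\dots,M,\;k\in I_n},\qquad
 T_n:=\big(f(\ell-k)\big)_{k,\ell\in I_n}=A_n^*DA_n .
\end{equation*}
Vectors indexed by $I_n$ are read as polynomials of max-degree $n$, and Prony's method returns the set $V(\ker T_n)\subset\C^d$ of common zeros of the polynomials in $\ker T_n$.

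An Ingham inequality on the cube is a bound $\sum_{k\in I_n}|f(k)|^2\ge c\sum_j|\hat f_j|^2$, with $c>0$, for all coefficients.
It requires $\rank A_n=M$, and we study the optimal constant
\begin{equation*}
 c_d^*:=\inf\big\{c>0:\ nq>c\text{ implies }\rank A_n=M\text{ for all }n\in\N\text{ and all nodes in }[0,1)^d\big\}.
\end{equation*}
It is known that $c_1^*=1$ and $1\le c_d^*\le3+2\log d$, see \cite[Cor.~2.5, Rem.~2.6]{KuMoPeOh18}.

An invertible matrix $G\in\Z^{d\times d}$ defines the lattice $\Gamma:=G\Z^d$ and the node set
\begin{equation*}
 X_\Gamma:=\{t\in[0,1)^d:\ G^\top t\in\Z^d\}.
\end{equation*}
This is a subgroup of $\R^d/\Z^d$ of order $M=|\det G|$, and every finite subgroup has this form.
Since $q\le\frac12$ and nonzero integer vectors have norm at least one, we have
\begin{equation}\label{eq:q}
 q=\min\{\|t\|_\infty:\ t\in G^{-\top}\Z^d,\ t\ne0\}.
\end{equation}
The sum $\sum_jz_j^k$ equals $M$ for $k\in\Gamma$ and vanishes otherwise.
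Hence two columns of $A_n$ are equal if their indices are congruent modulo $\Gamma$ and orthogonal if they are not, which gives
\begin{equation}\label{eq:rank}
 \rank A_n=\text{number of cosets of $\Gamma$ in $\Z^d$ that meet $I_n$}.
\end{equation}
Moreover, for $a\in\Z^d$ and $K\subset\Z^d$, the coefficients $\hat f_j=z_j^a$ satisfy
\begin{equation}\label{eq:vanish}
 f(k)=0\ \text{ for all }k\in K\qquad\text{if}\qquad(a+K)\cap\Gamma=\emptyset .
\end{equation}
Finally, we call an invertible matrix $B\in\R^{d\times d}$ \emph{admissible} if every nonzero $t\in B^{-\top}\Z^d$ has $\|t\|_\infty\ge1$.
We write $I$ for the identity matrix and $\one:=(1,\dots,1)^\top$.

\subsection{Ingham's inequality}\label{sec:ingham}

The known obstructions beyond the counting argument concern other questions than the rank.
Those in \cite[Sec.~5.7]{OlUl12} and \cite{CaGoKe17} restrict the auxiliary functions from which Ingham inequalities are derived.
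The grids in \cite{KuMoPeOh18,KuNaSt22} have a large condition number but full rank.
Closest in spirit to our approach is the work of Chen and Moitra \cite{ChMo21}, who use a hexagonal lattice to obtain a lower bound for Euclidean separation in the plane.
We look for an admissible matrix $B$ such that $B\Z^d$ misses a large cube.
This amounts to a lower bound in a transference problem as in \cite{Ba95}, with the max-norm on both sides.

The first lemma rests on the identity that links nonexpansive and monotone maps, cf.~\cite{Mi62}.
The sign argument in the second lemma is familiar from sign-nonsingular matrices \cite{BrSh95}.
Kunisky \cite{Ku23} used it, with orthogonal matrices built from binary trees, to bound the Koml\'os constant from below.
What we add is the combination of the two, together with a diagonal scaling which raises the size of the cube without affecting the separation.

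\begin{lemma}\label{lem:sep}
Let $Q\in\R^{d\times d}$ be orthogonal and $W=\diag(w_1,\dots,w_d)$ with all $w_s>0$.
If
\begin{equation*}
 B:=\tfrac12W^{-1}(I+Q)W
\end{equation*}
is invertible, then it is admissible.
\end{lemma}

\begin{proof}
Let $B^\top t=m\in\Z^d\setminus\{0\}$.
This equation reads $Q^\top W^{-1}t=W^{-1}(2m-t)$, and comparing the Euclidean norms of both sides gives
\begin{equation*}
 \sum_{s=1}^dw_s^{-2}\,m_s(m_s-t_s)=0 .
\end{equation*}
If $\|t\|_\infty<1$, then every term with $m_s\ne0$ is positive, a contradiction.
\end{proof}

\begin{lemma}\label{lem:hole}
Let $d\ge2$ and $h(g):=3g-\sqrt{8(g^2-1)}$.
The equation $g^{d-1}=h(g)$ has a unique solution $g_d\in(1,3)$, and the numbers
\begin{equation}\label{eq:Ld}
 L_d:=\tfrac12\big(1+g_d^{\,d-1}\big)
\end{equation}
have the following properties.
\begin{enumerate}
\item They increase strictly from $L_2=(1+\sqrt2)/2$ and obey $2-2.1/\sqrt{d-1}<L_d<2$.
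\item There is an admissible $B\in\R^{d\times d}$ with $\|Bx\|_\infty\ge L_d/2$ for all $x\in(\Z+\frac12)^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $(1,3)$ we have $h'(g)=3-8g/\sqrt{8(g^2-1)}<0$, so $h$ decreases from $h(1)=3$ to $h(3)=1$.
Hence $g_d$ exists, is unique, and decreases strictly with $d$.
Consequently $L_d=\frac12(1+h(g_d))$ increases strictly and is less than two, and $g_2=\sqrt2$ gives the value of $L_2$.
From $g_d^{\,d-1}<3$ we get $\tau:=\log g_d<\log(3)/(d-1)$, and thus
\begin{equation*}
 h(g_d)=g_d\Big(3-\sqrt{8(1-\e^{-2\tau})}\Big)\ge3-\sqrt{8(1-\e^{-2\tau})}\ge3-4\sqrt\tau .
\end{equation*}
Since $2\sqrt{\log3}<2.1$, the first assertion follows.

For the second one, we set
\begin{equation*}
 g:=g_d,\qquad y:=\sqrt{(g^2-1)/2},\qquad\alpha:=g-y,\qquad\beta:=\sqrt{1-\alpha^2}.
\end{equation*}
As $1<g<3$, we have $g-1<y<g$ and therefore $\alpha,\beta\in(0,1)$.
We define $Q\in\R^{d\times d}$ by its action on $x\in\R^d$.
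Starting from $u_1:=x_1$, let
\begin{equation*}
 \begin{pmatrix}(Qx)_s\\u_s\end{pmatrix}
 :=\begin{pmatrix}\alpha&-\beta\\\beta&\alpha\end{pmatrix}
 \begin{pmatrix}x_s\\u_{s-1}\end{pmatrix},\quad s=2,\dots,d,
 \qquad\text{and}\qquad(Qx)_1:=u_d .
\end{equation*}
Summing $(Qx)_s^2+u_s^2=x_s^2+u_{s-1}^2$ over $s$ shows that $Q$ is orthogonal.
Each $u_s$ is a combination of $x_1,\dots,x_s$ with positive coefficients, so $Q$ has the sign pattern
\begin{equation}\label{eq:signs}
 \begin{pmatrix}
 +&+&+&\cdots&+\\
 -&+&0&\cdots&0\\
 -&-&+&\ddots&\vdots\\
 \vdots&\vdots&\ddots&\ddots&0\\
 -&-&\cdots&-&+
 \end{pmatrix}.
\end{equation}
Now choose the weights $w_1:=1$ and $w_s:=yg^{s-2}/\beta$, $s=2,\dots,d$.
For $x=w$, the recursion yields $u_s=g^{s-1}$ because $y+\alpha=g$.
Hence
\begin{equation*}
 \sum_{\ell=1}^d|Q_{1\ell}|w_\ell=g^{d-1}w_1,\qquad
 \sum_{\ell=1}^d|Q_{s\ell}|w_\ell=\alpha w_s+\beta g^{s-2}=\Big(\alpha+\frac{\beta^2}{y}\Big)w_s,\quad s\ge2,
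\end{equation*}
and the two factors agree, since
\begin{equation*}
 \alpha+\frac{1-\alpha^2}{y}=3g-2y-\frac{g^2-1}{y}=3g-4y=h(g)=g^{d-1}.
\end{equation*}
The diagonal of $Q$ is positive.
Thus $B:=\frac12W^{-1}(I+Q)W$ also has the pattern \eqref{eq:signs}, and
\begin{equation}\label{eq:rows}
 \sum_{\ell=1}^d|B_{s\ell}|=L_d,\qquad s=1,\dots,d .
\end{equation}

Suppose $Bx=0$ and, without loss of generality, $x_1\ge0$.
If $x_1=0$, the rows $2,\dots,d$ successively force $x_2=\dots=x_d=0$.
If $x_1>0$, they force $x_2,\dots,x_d>0$, which contradicts the first row.
So $B$ is invertible, and it is admissible by Lemma~\ref{lem:sep}.

Finally, let $x\in(\Z+\frac12)^d$ and, without loss of generality, $x_1>0$.
If all entries of $x$ are positive, take $s=1$, and otherwise let $s$ be the index of the first negative entry.
In both cases, all nonzero terms of $(Bx)_s=\sum_\ell B_{s\ell}x_\ell$ have the same sign.
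Now $|x_\ell|\ge\frac12$ and \eqref{eq:rows} give $|(Bx)_s|\ge L_d/2$.
\end{proof}

In other words, $B\Z^d$ misses the open cube with center $\frac12B\one$ and side length $L_d$.
It remains to pass to the torus.

\begin{lemma}\label{lem:round}
Let $B$ be admissible, $K\subset\R^d$ compact, $\xi\in\R^d$, and $(\xi+K)\cap B\Z^d=\emptyset$.
For all sufficiently large $N>0$, there are a lattice $\Gamma\subset\Z^d$ of full rank and $a\in\Z^d$ such that $(a+NK)\cap\Gamma=\emptyset$ and the separation distance of $X_\Gamma$ obeys $Nq\ge1-\mathcal O(1/N)$.
\end{lemma}

\begin{proof}
Let $G$ and $a$ arise from $NB$ and $N\xi$ by rounding each entry down, and let $\Gamma:=G\Z^d$.
Since $G/N=B+\mathcal O(1/N)$, the matrix $G$ is invertible with $|\det G|\ge2$ for large $N$.
For $G^\top t=m\in\Z^d\setminus\{0\}$, we have
\begin{equation*}
 1\le\|B^{-\top}m\|_\infty=\|B^{-\top}G^\top t\|_\infty\le(N+\mathcal O(1))\|t\|_\infty,
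\end{equation*}
and \eqref{eq:q} gives the bound on $q$.
If $Gm\in a+NK$ for some $m\in\Z^d$, then $m$ is bounded independently of $N$.
Hence $Bm=Gm/N+\mathcal O(1/N)$ has distance $\mathcal O(1/N)$ from $\xi+K$.
This is impossible for large $N$, because the compact set $\xi+K$ has positive distance from $B\Z^d$.
\end{proof}

\begin{thm}\label{thm:main}
Let $d\ge2$ and $0<L<L_d$, with $L_d$ from \eqref{eq:Ld}.
For all sufficiently large $n\in\N$, there are nodes with $nq>L$, forming a subgroup of the torus, and coefficients of modulus one such that
\begin{equation*}
 \sum_{j=1}^M\hat f_jz_j^k=0\qquad\text{for all }k\in\{0,\dots,n\}^d .
\end{equation*}
In particular, $\rank A_n<M$ for these nodes, and
\begin{equation*}
 c_d^*\ge L_d>2-\frac{2.1}{\sqrt{d-1}} .
\end{equation*}
\end{thm}

\begin{proof}
Fix $L'\in(L,L_d)$ and take $B$ from Lemma~\ref{lem:hole}~ii).
With $K:=[0,L']^d$ and $\xi:=\frac12B\one-\frac{L'}2\one$, the cube $\xi+K$ misses $B\Z^d$.
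Lemma~\ref{lem:round} with $N:=n/L'$ provides $\Gamma$ and $a$ such that $(a+I_n)\cap\Gamma=\emptyset$ and $nq\ge L'-\mathcal O(1/n)$.
The assertion follows from \eqref{eq:vanish}.
\end{proof}

\begin{table}[htbp]
\centering
\begin{tabular}{|r|ccccccccc|}
\hline
$d$&$2$&$3$&$4$&$10$&$16$&$20$&$64$&$100$&$256$\\
\hline
$L_d$&$1.20$&$1.30$&$1.36$&$1.53$&$1.60$&$1.64$&$1.77$&$1.81$&$1.87$\\
$c_d$&$1.4$&$1.7$&$2.0$&$2.7$&$3.0$&$3.2$&$4.0$&$4.3$&$5.0$\\
\hline
\end{tabular}
\caption{The lower bounds $L_d\le c_d^*$, rounded down, and the upper bounds $c_d\ge c_d^*$ as rounded in \cite[Tab.~2.1]{KuMoPeOh18}.}\label{tab:Ld}
\end{table}

\begin{example}\label{ex:169}
For $0<b<1$, the matrix
\begin{equation}\label{eq:Bb}
 B_b:=\frac1{1+b^2}\begin{pmatrix}1&b\\-b&1\end{pmatrix}
\end{equation}
is admissible, since $2B_b-I$ is a rotation.
The choice $b=\sqrt2-1$ is the case $d=2$ of Lemma~\ref{lem:hole}.
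The approximation $b=5/12$ leads to the $M=169$ nodes
\begin{equation*}
 t_j:=\frac j{169}\,(5,12)\bmod1,\qquad j=1,\dots,169 .
\end{equation*}
They form the group $X_\Gamma$ for $G=\frac{169}{12}B_b$, so that $q=12/169$.
With $\hat f_j:=\e^{2\pi\ii\cdot43j/169}$, we have $f(k)=0$ unless $5k_1+12k_2\equiv43\bmod169$.
For $k\in I_{15}$, this congruence means $5k_1+12k_2\in\{43,212\}$.
The value $43$ is not a nonnegative integer combination of $5$ and $12$, and the substitution $k\mapsto(15,15)-k$ reduces $212$ to $43$.
Hence $A_{15}\in\C^{169\times256}$ is rank deficient although $nq=180/169>1.06$.
\end{example}

In high dimensions, the defect is not confined to a single linear relation.

\begin{corollary}\label{cor:fraction}
For every $0<L<2$, there are $d_0,n_0\in\N$ and $\theta\in(0,1)$ such that for all $d\ge d_0$ and $n\ge n_0$, some node set in $[0,1)^d$ satisfies
\begin{equation*}
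 nq>L\qquad\text{and}\qquad\rank A_n\le\theta^dM .
\end{equation*}
\end{corollary}

\begin{proof}
Choose $d_0\ge2$ and $\nu\in\N$ with $(1+1/\nu)L<L_{d_0}$, and let $m:=\lfloor n/\nu\rfloor$.
We first work in dimension $d_0$.
For large $n$, Theorem~\ref{thm:main} and \eqref{eq:rank} provide $\Gamma$ and $a\in\Z^{d_0}$ with $(n+m)q>(1+1/\nu)L$ and $(a+I_{n+m})\cap\Gamma=\emptyset$.
The first property implies $nq>L$.
By the second one, no coset of $\Gamma$ meets both $I_n$ and $-a-I_m$, so $\rank A_n+\rank A_m\le M$.
Since $\nu^{d_0}$ translates of $I_m$ cover $I_n$, we also have $\rank A_n\le\nu^{d_0}\rank A_m$.
Together, this gives
\begin{equation*}
 \rank A_n\le\vartheta M,\qquad\vartheta:=(1+\nu^{-d_0})^{-1}<1 .
\end{equation*}
For $d\ge d_0$, let $J:=\lfloor d/d_0\rfloor\ge d/(2d_0)$ and take the nodes $X_\Gamma^J\times\{0\}^{d-Jd_0}$.
They have the same separation distance, and their Vandermonde matrix is a $J$-fold Kronecker power with possibly repeated columns.
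Thus the claim holds with $\theta:=\vartheta^{1/(2d_0)}$.
\end{proof}

Next, we show that no subgroup of the two-dimensional torus does better than $L_2$.
The description of maximal lattice-free quadrilaterals in the proof is classical, see \cite{Lo89}, and we include the short argument.

\begin{thm}\label{thm:plane}
Let $d=2$ and let the nodes form a subgroup of the torus.
If $(n+2)q>(1+\sqrt2)/2$, then $\rank A_n=M$.
In particular, $L_2$ is the optimal constant for such node sets.
\end{thm}

\begin{proof}
Let the nodes be $X_\Gamma$ and suppose that $\rank A_n<M$ and $L:=(n+2)q>1$.
We show that $L\le(1+\sqrt2)/2$.
The lattice $\Lambda:=q\Gamma$ has determinant $\Delta:=q^2M$.
In the plane, $G^{-\top}\Z^2$ is the lattice $\Gamma/M$ rotated by a right angle, so \eqref{eq:q} yields
\begin{equation}\label{eq:short}
 \|v\|_\infty\ge\Delta\qquad\text{for all }v\in\Lambda\setminus\{0\}.
\end{equation}
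By \eqref{eq:rank}, the lattice $\Gamma\subset\Z^2$ misses a square $a+(-1,n+1)^2$.
Hence $\Lambda$ misses an open square $S$ of side length $L$.

Since $M\Z^2\subset\Gamma$, the lattice $\Lambda$ has a shortest nonzero horizontal vector $v_0$.
It therefore consists of periodic rows at distance $\Delta/\|v_0\|_\infty\le1<L$, and one of these rows lies on a line through $S$.
The same holds for columns.
We can thus push the four sides of $S$ outwards, one after the other, until each has a point of $\Lambda$ in its relative interior.
The resulting open rectangle still misses $\Lambda$.

The four points span a convex quadrilateral which, apart from its vertices, lies in this open rectangle.
Any three of them therefore span a triangle without further lattice points, and such a triangle has area $\Delta/2$.
Hence the diagonals bisect each other, and the quadrilateral is a parallelogram of area $\Delta$.
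Its edges at the bottom vertex are $u=(u_1,u_2)$ and $v=(-v_1,v_2)$ with $u_1,u_2,v_1,v_2>0$, and
\begin{equation*}
 u_1+v_1\ge L,\qquad u_2+v_2\ge L,\qquad\Delta=u_1v_2+u_2v_1 .
\end{equation*}
If $u_1,v_1\ge\Delta$ or $u_2,v_2\ge\Delta$, then $\Delta\ge\Delta L$, which is false.
By \eqref{eq:short}, one of the pairs $(u_1,v_2)$ and $(u_2,v_1)$ thus has both entries at least $\Delta$.
Call these entries $\sigma\le\eta$.
From $\sigma\ge\Delta>\sigma\eta$ we get $\eta<1<L$, and hence
\begin{equation*}
 \sigma\ge\Delta\ge\sigma\eta+(L-\sigma)(L-\eta).
\end{equation*}
Dividing by $\sigma$ and using $\sigma\le\eta$, we arrive at
\begin{equation*}
 1\ge\eta+\Big(\frac L\eta-1\Big)(L-\eta)=2\eta+\frac{L^2}\eta-2L\ge2(\sqrt2-1)L,
\end{equation*}
which is the desired bound.
Optimality follows from Theorem~\ref{thm:main}.
\end{proof}

The Ingham inequality in \cite[Thm.~2.4]{KuMoPeOh18} is stated for frequencies in an $\ell^p$-ball.
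For $1\le p<\infty$, let $\gamma_{p,d}$ be the infimum of all $\gamma>0$ with the following property: whenever $n>0$ and $nq>\gamma\sqrt[p]d$, only the zero coefficient vector makes $f$ vanish on $\{k\in\Z^d:\|k\|_p\le n\}$.
The cited theorem gives $\gamma_{p,d}\le(2p+3)/(\e\pi)$ for even $p$, and \cite[Rem.~2.2]{KuMoPeOh18} gives $\gamma_{2,d}\le\frac12$.
Part i) below is the usual grid example and serves for comparison.

\begin{corollary}\label{cor:lp}
The constants $\gamma_{p,d}$ have the following properties.
\begin{enumerate}
\item We have $\gamma_{p,d}\ge\frac12$, with equality for $p\le2$.
\item For every $p>3$, there is $\delta_p>0$ such that $\gamma_{p,d}\ge\frac12+\delta_p$ for all $d\ge2$.
\item We have $\liminf_{d\to\infty}\gamma_{p,d}\ge1-\mathcal O(p^{-1}\log p)$ as $p\to\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
For admissible $B$, let $R(B):=\min\{\|Bx\|_p:x\in(\Z+\frac12)^d\}$.
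Applying Lemma~\ref{lem:round} to closed $\ell^p$-balls of radius less than $R(B)$ and using \eqref{eq:vanish}, we obtain
\begin{equation*}
 \gamma_{p,d}\ge R(B)\,d^{-1/p}.
\end{equation*}
A block diagonal matrix with admissible blocks is admissible, and $R^p$ is additive over the blocks.

The choice $B=I$ gives the lower bound in i).
The upper bound follows from $\gamma_{2,d}\le\frac12$ and $\|k\|_p\le d^{1/p-1/2}\|k\|_2$ for $p\le2$.

For ii), consider the matrix \eqref{eq:Bb} with $b\le\frac14$.
If $x\in\{\pm\frac12\}^2$, then
\begin{equation*}
 \|2B_bx\|_p^p=\frac{(1+b)^p+(1-b)^p}{(1+b^2)^p}=2+p(p-3)b^2+\mathcal O(b^4).
\end{equation*}
All other $x\in(\Z+\frac12)^2$ satisfy $\|2B_bx\|_p\ge3(1-b)/(1+b^2)>2$.
Hence $\kappa:=(2R(B_b))^p>2$ for $p>3$ and small $b$.
We take $\lfloor d/2\rfloor\ge d/3$ such blocks and, for odd $d$, one block equal to the number $1$.
This gives $(2\gamma_{p,d})^p\ge1+(\kappa-2)/3$.

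For iii), we use blocks of size $d_0:=\lceil p^2\rceil+1$ from Lemma~\ref{lem:hole}, each of which has $R\ge L_{d_0}/2$, and fill up with ones.
For $p\ge2$, this yields
\begin{equation*}
 \liminf_{d\to\infty}\gamma_{p,d}\ge\tfrac12L_{d_0}d_0^{-1/p}\ge\Big(1-\frac{1.05}p\Big)(p^2+2)^{-1/p}.\qedhere
\end{equation*}
\end{proof}

\begin{remark}
Lemma~\ref{lem:hole} also applies to the continuous Ingham inequality.
Let $L<L_d$ and take a nonzero smooth $B\Z^d$-periodic function supported sufficiently close to $B\Z^d$.
It vanishes on a cube of side length $L$, while the frequencies in its Fourier series have mutual max-norm distance at least one.

Moreover, Lemmas~\ref{lem:sep} and~\ref{lem:round} indicate what a removal of the logarithm would entail.
If $Q\in\R^{d\times d}$ is orthogonal and $I+Q$ is invertible, they show that some vector $x$ with odd integer entries satisfies $\|x+Qx\|_\infty\le2c_d^*$.
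A bound on $c_d^*$ which is independent of $d$ therefore contains a vector balancing statement in the spirit of the Koml\'os problem.
\end{remark}

\subsection{Prony's method}\label{sec:prony}

By \cite[Cor.~2.10]{KuMoPeOh18}, the set $V(\ker T_n)$ consists exactly of the points $z_j$ if all coefficients are nonzero and $(n-1)q>3+2\log d$.
A rank defect does not by itself contradict this conclusion, since the polynomials in the kernel might still cut out the right set.
Failure is guaranteed, however, once we drop the redundant nodes.

\begin{lemma}\label{lem:spurious}
Let $n\in\N$ and let nodes $t_1,\dots,t_M$ with separation distance $q$ and $r:=\rank A_n$ be given.
There is a subset of $r$ nodes, with separation distance at least $q$, such that every Dirac ensemble with nonzero coefficients on this subset has
\begin{equation*}
 V(\ker T_n)\supset\{z_1,\dots,z_M\}.
\end{equation*}
\end{lemma}

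\begin{proof}
Select $r$ linearly independent rows of $A_n$ and denote the resulting submatrix by $\tilde A_n$.
Distinct nodes give rows which are not proportional, so $r\ge2$, and the selected nodes have separation distance at least $q$.
An ensemble on these nodes has $T_n=\tilde A_n^*D\tilde A_n$, where $\tilde A_n^*D$ is injective.
Thus $\ker T_n=\ker\tilde A_n$.
Every row of $A_n$ is a combination of the rows of $\tilde A_n$, so this kernel equals $\ker A_n$, whose elements vanish at all of $z_1,\dots,z_M$.
\end{proof}

\begin{corollary}\label{cor:prony}
The following statements hold for every choice of nonzero coefficients, in particular for positive ones.
\begin{enumerate}
\item Let $d\ge2$ and $0<L<L_d$.
For all sufficiently large $n$, there are nodes with $(n-1)q>L$ such that $V(\ker T_n)$ contains a point of the torus which is not one of the $z_j$.
\item Let $0<L<2$ and let $d_0,n_0,\theta$ be as in Corollary~\ref{cor:fraction}.
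For all $d\ge d_0$ and $n\ge n_0$, there are nodes with $nq>L$ such that $V(\ker T_n)$ contains at least $\theta^{-d}$ times as many points of the torus as there are nodes.
\end{enumerate}
\end{corollary}

\begin{proof}
For i), apply Theorem~\ref{thm:main} with some $L'\in(L,L_d)$.
Then $(n-1)q>(1-1/n)L'>L$ for large $n$, and Lemma~\ref{lem:spurious} applies with $r<M$.
For ii), combine Corollary~\ref{cor:fraction} with Lemma~\ref{lem:spurious}.
\end{proof}

\begin{remark}
Corollary~\ref{cor:prony} is a statement about Prony's method and not about the information in the moments.
We do not claim that these ensembles share all moments $f(k)$, $\|k\|_\infty\le n$, with another equally well separated ensemble.
Methods which read off the number of nodes from $\rank T_n$ are affected as well, since $\rank T_n\le\rank A_n\le\theta^dM$ for the nodes of Corollary~\ref{cor:fraction}.
\end{remark}

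\section{Summary}

The univariate condition $nq>1$ guarantees neither an Ingham inequality on the cube nor the success of Prony's method in any dimension $d\ge2$.
For the rank of the Vandermonde matrix, our construction and the result of \cite{KuMoPeOh18} together give
\begin{equation*}
 2-\frac{2.1}{\sqrt{d-1}}<L_d\le c_d^*\le3+2\log d .
\end{equation*}
For the dimensions in Table~\ref{tab:Ld}, the explicit constants of \cite{KuMoPeOh18} are within a factor of $2.7$ of the optimal ones.
In the plane, we have $(1+\sqrt2)/2\le c_2^*\le\sqrt2$, and the lower bound is exact for subgroups.
We do not know whether other planar node sets do better, nor whether $c_d^*$ exceeds two in any dimension.

\end{document}
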